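# Exact limits of jump detection in order prices with serially dependent noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how small a price jump can be detected, and how fast, from $n$ equidistant ask quotes whose exogenous one-sided noise is strongly mixing. The efficient price has bounded drift, bounded volatility and at most one jump. The volatility bound, the noise level and a bound $b(k)$ on the mixing coefficients are known.

For $m_n$-dependent noise with $m_n=o(n)$, and whenever $kb(k)$ is eventually non-increasing, we find the minimax detection boundary with its exact constant. It depends on $b$ through the transform $\sup_k(p-b(k))/k$. For $b(k)\propto k^{-a}$ its order is $(\log^2 n/n)^{a/(3a+1)}$ if $a\ge1$, and it changes to $n^{-a/(2a+2)}$ if $a<1$. The rate $n^{-1/3}$ is therefore lost at every polynomial mixing rate. These lower bounds use non-stationary noise with exponential marginals. For $a>1$ we also construct one stationary noise process that forces the same order.

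We then determine optimal online delays under polynomial mixing. In the worst case, a negative jump of fixed size takes a bounded number of ask quotes to detect, and a positive one takes order $n^{1/(1+a)}$. With Gaussian marginals, both signs take at least order $n^{1/(1+a)}$.

*Keywords:* Boundary model, detection delay, limit order book, minimax testing, price jumps, strong mixing

## 1. Introduction

Ask quotes in a limit order book can be described as observations

$$Y_i=X_{i/n}+\epsilon_i,\qquad 1\le i\le n,$$

of a semimartingale log-price $(X_t)$ with non-negative errors. Bibinger, Jirak and Reiß (2016) introduced this model of limit order microstructure noise (LOMN), and Bibinger (2024) treated spot volatility in it. If the errors have a positive density $\eta$ at zero, local minima give the rate $n^{-1/3}$ in place of the rate $n^{-1/4}$ for regular centred noise. Bibinger, Grüber and Jirak (2026) study independent errors with other behaviour at zero.

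Bibinger, Hautsch and Ristig (2026), henceforth BHR, construct a Gumbel test for jumps under LOMN. They report that it finds smaller jumps than the test of Lee and Mykland (2012), and that running minima find negative jumps sooner than local averages. Their critical value corresponds to a jump of size about $\frac43\sigma n^{-1/3}\log n$, where $\sigma$ is the volatility, and they give $n^{-1/3}$ as a lower bound.

Microstructure noise is serially dependent, see Jacod, Li and Zheng (2017), and BHR document this for ask quotes. Their Gumbel limit allows $m_n$-dependence with $m_n=o(\log n)$. They note that larger $m_n$ would slow the rate slightly. This leaves open what dependence costs the best possible test, and whether the gain in speed holds against all stopping rules.

We answer both questions for equidistant quotes, exogenous noise and a single jump, given $\eta$, a volatility bound $\bar\sigma$ and a mixing bound $b$. The smallest detectable jump in the worst case is as follows.

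| Dependence | Detection boundary |
|---|---|
| $m_n$-dependent, $n'=n/(m_n+1)\to\infty$ | $\sim\big(\bar\sigma^2\log^2 n'/(2\eta n')\big)^{1/3}$ |
| $b(k)=1\wedge Be^{-\gamma k}$ | $\sim\big(\bar\sigma^2/(6\gamma\eta n)\big)^{1/3}\log n$ |
| $b(k)=1\wedge Bk^{-a}$, $a\ge1$ | $\sim\big(\bar\sigma^2\log^2 n/(2c_an)\big)^{a/(3a+1)}$ |
| $b(k)=1\wedge Bk^{-a}$, $0<a<1$ | $\asymp n^{-a/(2a+2)}$ |

*Table 1: Detection boundaries, with $c_a=aB^{-1/a}(\eta/(a+1))^{1+1/a}$.*

Under the dependence condition of BHR, their threshold can thus be lowered by a factor of order $(\log n/(m_n+1))^{1/3}$, and no further. Under geometric mixing its order cannot be improved. Under polynomial mixing no test keeps the exponent $1/3$, and for $a\le1$ none beats the exponent $1/4$.

The effect on speed is the opposite. For a negative jump of fixed size, the gain of ask quotes over Gaussian noise is at most logarithmic under independence. Under polynomial mixing it is a power of $n$ in the worst case.

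The closest exact boundary under dependence that we know is that of Enikeeva, Munk, Pohlmann and Werner (2020) for bumps in stationary Gaussian noise. Panraksa (2026) bounds probabilities of unions of mixing events and shows that the spacing constant $1/(m+1)$ is sharp under $m$-dependence.

Several of our tools are classical. The blocking argument comes from extreme value theory (Leadbetter, 1983). Our least favourable noise is a moving minimum, cf. Deheuvels (1983). Doukhan, Massart and Rio (1994) used processes that linger near a boundary to show that mixing conditions are sharp. We also use the truncated second moment method (Ingster and Suslina, 2003) and disjoint windows as in Lai (1998). The new ingredient is the exact worst-case frequency of quotes near the efficient price, together with a noise process that attains it at all levels at once.

Section 2 contains the model, the methods and the results. Section 3 concludes, and Section 4 gives the proofs.

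## 2. Theory

### 2.1. Model with serially dependent, one-sided noise

**Assumption 1.** The efficient log-price is

$$X_t=C_t+J\,\mathbf 1\{t\ge\theta\},\qquad C_t=X_0+\int_0^t\mu_s\,ds+\int_0^t\sigma_s\,dW_s .$$

Here $W$ is a Brownian motion, and $\mu,\sigma$ are progressively measurable with $|\mu_t|\le\bar\mu$ and $|\sigma_t|\le\bar\sigma$, where $\bar\sigma>0$. The size $J\in\mathbb R$ and the time $\theta\in[1/4,3/4]$ are deterministic.

The strong mixing coefficient $\alpha(k)$ of the noise is the supremum of $|\mathbb P(A\cap A')-\mathbb P(A)\mathbb P(A')|$ over all $j$, all $A\in\sigma(\epsilon_i:i\le j)$ and all $A'\in\sigma(\epsilon_i:i\ge j+k)$. Let $b:\mathbb N\to[0,1]$ be non-increasing with limit zero.

**Assumption 2.** The noise is independent of $(X_0,\mu,\sigma,W)$ and satisfies $\alpha(k)\le b(k)$ for $k\ge1$. All $\epsilon_i$ are non-negative and have the same fixed distribution function $F$, with $F(x)=\eta x(1+o(1))$ as $x\downarrow0$ and $\eta>0$.

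As in BHR, the joint law of the noise may depend on $n$ and need not be stationary. We call $F$ exponential if $F(x)=1-e^{-\eta x}$. The exact constant requires the following condition.

**Assumption 3.** Either $b$ does not depend on $n$ and $kb(k)$ is non-increasing for large $k$, or $b(k)=\mathbf 1\{k\le m_n\}$ with integers $0\le m_n=o(n)$.

We write $(\mathrm P_a)$ for the case $b(k)=1\wedge Bk^{-a}$ with $a,B>0$. It satisfies Assumption 3 exactly when $a\ge1$.

For given $\bar\mu,\bar\sigma,F,b$, the minimax risk of testing for a jump is

$$R_n(\delta)=\inf_\psi\Big\{\sup_{J=0}\mathbb E[\psi]+\sup_{|J|\ge\delta}\mathbb E[1-\psi]\Big\}.$$

The infimum is over all tests based on $Y_1,\dots,Y_n$, and the suprema are over all models satisfying Assumptions 1 and 2. The risk is non-increasing in $\delta$.

Define

$$r(p)=\sup_{k\ge1}\frac{p-b(k)}k,\qquad g(x)=r(\eta x),\qquad V(x)=\frac1{\bar\sigma}\int_0^x\sqrt{2n\,g(y)}\,dy.\tag{1}$$

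A fraction of about $\eta x$ of the quotes lies within $x$ of the price, but under dependence these quotes can arrive in clusters. The proofs show that $g(x)$ is the smallest possible number of clusters per quote, to first order.

Let $\Delta_n$ be the unique solution in $(0,1)$ of

$$V(\Delta_n)=\log(\Delta_n^{-2}),\tag{2}$$

and put $L=\log(\Delta_n^{-2})$ and $S=n\Delta_n^2$.

### 2.2. Statistical methods

Divide the quotes into blocks $I_k=\{(k-1)\ell+1,\dots,k\ell\}$ with minima $y_k=\min_{i\in I_k}Y_i$. Our global test rejects when

$$T_n=\max_{k,\pm}\Big(\min_{2\le j\le K}y_{k\pm j}-y_k\Big)>u.\tag{3}$$

The maximum runs over all $k$ and both signs for which the blocks exist. BHR compare two adjacent blocks, whereas (3) compares one short block with many neighbours. One low quote proves that the price is low, but only a long absence of low quotes indicates that it is high.

For online detection of a jump of absolute size $\delta$, put $\underline Y_i=\min(Y_{i-N+1},\dots,Y_i)$ and

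$$\hat\tau=\inf\big\{i\ge2N:\ Y_i<\underline Y_{i-N}-\delta/2\ \text{ or }\ \underline Y_i>\underline Y_{i-N}+\delta/2\big\}.\tag{4}$$

The first condition is a rolling version of the online rule of BHR.

### 2.3. Asymptotic results on the size of detectable jumps

**Theorem 1.** *Suppose Assumptions 1–3 hold, and fix $\zeta\in(0,1)$.*

*(i) For every $F$, we have $R_n((1+\zeta)\Delta_n)\to0$. This is achieved by the test (3) with*

$$\ell=\lceil SL^{-3/2}\rceil,\qquad K=\lceil L^{3/4}\rceil,\qquad u=(1+\zeta/2)\Delta_n.\tag{5}$$

*(ii) If $F$ is exponential, then $R_n((1-\zeta)\Delta_n)\to1$.*

*(iii) In the first three cases of Table 1, $\Delta_n$ has the asymptotic form given there.*

The lower bound also shows that $o(\log n)$ cannot be replaced by $O(\log n)$ in the dependence condition of BHR, even if the volatility is known.

**Corollary 1.** *Let $X=\sigma W$ with constant $\sigma>0$, and let $m_n=\lfloor c\log n\rfloor$ with $c>128\eta\sigma/27$. There is $m_n$-dependent noise with exponential marginals under which the Gumbel test of BHR, standardized with the true $\sigma$, rejects with probability tending to one.*

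When mixing is slower than $1/k$, a second mechanism takes over. The sample can contain about $n^{1/(1+a)}$ consecutive quotes that all stay away from the price. The Brownian movement during such a stretch then sets the boundary, and the logarithm disappears.

**Theorem 2.** *Suppose Assumptions 1, 2 and $(\mathrm P_a)$ hold with $0<a<1$, and put $\Delta_n^\circ=n^{-a/(2a+2)}$. If $\delta_n/\Delta_n^\circ\to\infty$, then $R_n(\delta_n)\to0$, and a test of the form (3) achieves this. If $\delta_n/\Delta_n^\circ\to0$ and $F$ is exponential, then $R_n(\delta_n)\to1$.*

For $a>1$, the loss against $n^{-1/3}$ persists when the noise is stationary and its law is known.

**Theorem 3.** *Suppose $(\mathrm P_a)$ holds with $a>1$, and let $\eta>0$. There is a strictly stationary noise process, not depending on $n$, which satisfies Assumption 2 and has the following property. If the noise has this law and $C=\bar\sigma W$, then the minimax risk of testing $J=0$ against $|J|\ge\delta_n$ tends to one whenever*

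$$\delta_n=o\big((\log^2n/n)^{a/(3a+1)}\big).$$

**Remark 1.** Protection against dependence has a cost even when there is none. Assume $(\mathrm P_a)$ with $a>0$, let $F$ be exponential, and take any test that holds its level over the whole class. Against a positive jump of size $o(n^{-a/(3a+1)})$, with $C=\bar\sigma W$ and i.i.d. noise, its power exceeds the level by at most $o(1)$.

### 2.4. Asymptotic results on the speed of detection

Let $i_\theta=\lceil n\theta\rceil$ be the index of the first quote affected by the jump. For an integer $D\ge1$, the best guaranteed probability of a timely alarm is

$$\Pi_n(J,D)=\sup_\tau\ \inf\ \mathbb P(i_\theta\le\tau<i_\theta+D).$$

The supremum is over all stopping times of $(Y_i)$. The infimum is over all $\theta$ and all models with jump size $J$ that satisfy Assumptions 1 and 2. An alarm before the jump counts as a failure.

**Theorem 4.** *Suppose Assumptions 1, 2 and $(\mathrm P_a)$ hold with $a>0$. Let $\delta_n=\delta_0n^{-\beta}$, with $\delta_0>0$ and $0\le\beta<\frac a{3a+1}\wedge\frac a{2a+2}$. Put*

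$$D_n^-=n^{\beta(1+1/a)},\qquad D_n^+=n^{\beta(1+1/a)}\log n+n^{1/(1+a)}.$$

*(i) If $D_n/D_n^\pm\to\infty$, then $\Pi_n(\pm\delta_n,D_n)\to1$. One rule of the form (4) achieves this for both signs, and its probability of an alarm under $J=0$ tends to zero uniformly.*

*(ii) If $F$ is exponential and $D_n/D_n^\pm\to0$, then $\Pi_n(\pm\delta_n,D_n)\to0$.*

*(iii) Replace the one-sided marginal law in Assumption 2 by a centred normal law with fixed positive variance. If $D_n=o(n^{1/(1+a)})$, then $\Pi_n(\pm\delta_n,D_n)\to0$ for both signs.*

For a jump of fixed size we have $D_n^-=1$. By symmetry, bid quotes detect a positive jump equally fast. Under independent Gaussian noise, rolling means of $O(\log n)$ observations detect such a jump, by a union bound. Part (iii) shows that over a polynomial mixing class, every stopping rule has a polynomial delay in the worst case.

## 3. Conclusion

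Under Assumption 3, serial dependence enters the detection boundary only through the transform $r$ in (1). Polynomial mixing reduces the advantage of one-sided noise in detectable jump size, and removes it for $a\le1$. The advantage in speed for negative jumps of fixed size survives for every $a>0$.

Our procedures use $\bar\sigma$, $\eta$ and $b$, and the online rule uses the jump size. Remark 1 limits what adaptation to $b$ can achieve. Unlike BHR, we do not treat estimated spot volatility, irregular sampling or infinitely many jumps. The exact constant for stationary noise remains open, since Theorem 3 gives only the order.

## 4. Proofs

We write $\Delta=\Delta_n$. The constants $c>0$, and those implied by $\lesssim$ and $\asymp$, do not depend on $n$ or on the particular model. Let $Z_t=\int_0^t\sigma_s\,dW_s$, and let $\operatorname{osc}_I$ denote supremum minus infimum over an interval $I\subset[0,1]$. The exponential martingale inequality gives

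$$\mathbb P(\operatorname{osc}_IZ>x)+\mathbb P(\operatorname{osc}_IC>x)\lesssim\exp(-cx^2/|I|).\tag{6}$$

For $C$, note that the bound is trivial when $\bar\mu|I|>x/2$.

### 4.1. Lemmas on the tails of local minima

**Lemma 1.** *For $p>0$ the supremum in (1) is positive and attained. Its smallest maximizer $\kappa(p)$ is non-increasing in $p$, and*

$$r(p)=\int_0^p\frac{dv}{\kappa(v)},\qquad \frac p{\kappa(p)}\le r(2p),\qquad \int_0^\infty\Big(1-\frac h{\kappa(v)}\Big)_+dv\le b(h)\quad(h\in\mathbb N).\tag{7}$$

*Under Assumption 3 we have $\Delta\to0$ and $S\gtrsim L^2e^{L/2}$. Moreover, for every fixed $\rho>0$,*

$$g(\rho\Delta)\asymp\frac{L^2}S,\qquad b(j)\lesssim\frac{\Delta^2S}{jL^2}\quad\text{for }j\ge SL^{-4}.\tag{8}$$

*Proof.* The terms in the supremum are eventually positive and tend to zero, so there is a maximum. The function $r$ is convex and continuous, with $r(0)=0$ and $r(p)\le p$, and $1/\kappa(p)$ is a subgradient at $p$. This gives the monotonicity and the first two parts of (7).

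Since $\kappa(v)=1$ for $v\ge2$, the set $\{v:\kappa(v)>h\}$ is empty or an interval from $0$ to some $p\le2$. In the latter case the last integral in (7) equals $p-hr(p)$, which is at most $b(h)$ by (1).

Under Assumption 3 there is $p_0>0$, independent of $n$, such that $b(j)\le b(k)k/j$ whenever $j\ge k$ and $b(k)<p_0$. Note that $b(\kappa(p))<p$ and $\kappa(p)\le p/r(p)$. For $2p<p_0$ and $k=\kappa(2p)$ it follows that

$$r(p)\ge\frac{p-b(2k)}{2k}\ge\frac{r(2p)}4,\qquad\text{and}\qquad b(j)\le\frac{p^2}{j\,r(p)}\quad\text{for }j\ge\frac p{r(p)}.\tag{9}$$

Since $ng(x)\to\infty$ for fixed $x>0$, we have $\Delta\to0$. By (2),

$$\tfrac\Delta2\sqrt{2ng(\Delta/2)}\le\bar\sigma L\le\Delta\sqrt{2ng(\Delta)}.$$

With the first part of (9), this gives the first part of (8). The bound on $S$ follows from $g(\Delta)\le\eta\Delta$. For $p=\eta\Delta$ we have $p/r(p)\asymp\Delta S/L^2=o(SL^{-4})$, so (9) also gives the second part of (8). ∎

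Let $G(N,x)$ be the supremum of $\mathbb P(\min_{i\in I}\epsilon_i>x)$ over all sets $I$ of $N$ consecutive indices and all noise laws in Assumption 2.

**Lemma 2.** *With $p=F(x)>0$,*

$$G(N,x)\le1-Nr(p)\big(1-\tfrac12Nr(2p)\big).\tag{10}$$

*Under $(\mathrm P_a)$ with $a>0$, uniformly in $N\ge1$ and in $x$ in any bounded interval $(0,x_0]$,*

$$G(N,x)\lesssim\exp(-cNx^{1+1/a})+N^{-a}.\tag{11}$$

*Proof.* Take indices spaced $k$ apart, and let $H_j$ be the probability that the noise exceeds $x$ at the first $j$ of them. Then $H_0=1$ and $H_{j+1}\le(1-p)H_j+b(k)$. Hence

$$1-H_j\ge\big(1-b(k)/p\big)\big(1-(1-p)^j\big).\tag{12}$$

For $k=\kappa(p)$ and $j=\lceil N/k\rceil$, the right side is at least

$$\frac{kr(p)}p\big(1-e^{-pN/k}\big)\ge Nr(p)\Big(1-\frac{pN}{2k}\Big).$$

Now (10) follows from (7).

Under $(\mathrm P_a)$, use (12) with the smallest $k$ such that $b(k)\le p/4$, and with $j=\lceil2/p\rceil$. This gives $G(N_0,x)\le1/2$ for some $N_0\lesssim x^{-1-1/a}$. Put $q=N_0\vee\lceil\sqrt N\rceil$. Intervals of length $q$ separated by gaps of length $q$ yield

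$$G(N,x)\le2^{-\lfloor N/(2q)\rfloor}+2b(q)\lesssim e^{-cN/N_0}+N^{-a/2}.$$

Inserting this into $G(3N,x)\le G(N,x)^2+b(N)$ proves (11). ∎

**Lemma 3.** *Suppose Assumption 3 holds, take $\ell,K$ from (5), and fix $\rho,\lambda\in(0,1)$. For large $n$, any set $\mathcal J$ of at most $K$ block indices and any levels $x_j\in[\rho\Delta,2\Delta]$ satisfy*

$$\mathbb P\Big(\min_{i\in I_j}\epsilon_i>x_j\text{ for all }j\in\mathcal J\Big)\le\exp\Big(-\lambda\ell\sum_{j\in\mathcal J}g(x_j)\Big)+\Delta^2L^5.$$

*Proof.* Put $s=\lceil SL^{-3}\rceil$ and $q=\lceil SL^{-4}\rceil$. By (7), the slope of $r$ on $[0,2\eta x]$ is at most $r(4\eta x)/(2\eta x)$. With (8) this gives $r(F(x))\sim g(x)$ and $s\,r(2F(x))=O(1/L)$, uniformly for $x\in[\rho\Delta,2\Delta]$. Thus (10) implies

$$G(s,x)\le\exp\big(-(1-o(1))\,s\,g(x)\big).$$

Each block contains $\lfloor\ell/(s+q)\rfloor\sim\ell/s$ intervals of length $s$, each followed by a gap of length $q$. There are $O(L^{9/4})$ such intervals in total. Splitting them off one at a time costs $b(q)\lesssim\Delta^2L^2$ each. ∎

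### 4.2. Level and power of the global test

Suppose $J>0$ and $i_\theta\in I_{k+1}$, or $J<0$ and $i_\theta\in I_{k-1}$. If $K\ell=o(n)$, then for large $n$

$$T_n\ge|J|-\min_{i\in I_k}\epsilon_i-\operatorname{osc}_IC,\tag{13}$$

where $I$ is a deterministic interval of length $(K+1)\ell/n$.

**Proof of Theorem 1(i).** Put $\rho=\zeta/20$ and $w=\rho\Delta$, so that $u=\Delta+10w$. We have $\ell g(w)\asymp L^{1/2}$ and $K\ell/n\sim\Delta^2L^{-3/4}$. By Lemma 3 and (6), both subtracted terms in (13) are at most $w$ with probability tending to one. Hence the power tends to one uniformly. From now on let $J=0$.

*Step 1: two likely events.* Let $\Omega_1$ be the event that $Z$ oscillates by at most $w$ on every interval $[(j-1)\ell/n,j\ell/n]$. Since $n/\ell\le e^LL^{3/2}$, (6) gives

$$\mathbb P(\Omega_1^c)\lesssim e^LL^{3/2}e^{-cL^{3/2}}\to0.$$

Let $\Omega_2$ be the event that any $K-1$ consecutive blocks contain an index with $\epsilon_i\le w$. Put $K'=\lfloor(K-1)/6\rfloor$ and divide the blocks into groups of $3K'$. On $\Omega_2^c$, the noise exceeds $w$ on a whole group. Apply Lemma 3 to the first and last third of a group, and use (8). The probability for one group is then at most

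$$\big(e^{-cL^{5/4}}+\Delta^2L^5\big)^2+b(K'\ell)\lesssim\Delta^2L^{-5/4}.$$

There are $O(\Delta^{-2}L^{3/4})$ groups, so $\mathbb P(\Omega_2^c)\to0$.

*Step 2: what a false alarm requires.* Fix $k$ and a sign, and let $\mathcal A$ be the event that the corresponding term in (3) exceeds $u$. Define

$$z_j=u-3w-\big(Z_{(k\pm j)\ell/n}-Z_{k\ell/n}\big),\qquad0\le j\le K.$$

On $\Omega_1$ we have $z_0,z_1,z_2\ge\Delta+5w$. The drift moves the price by $o(w)$ over these blocks, and $y_k\ge\min_{i\in I_k}X_{i/n}$. Therefore, on $\mathcal A\cap\Omega_1$,

$$\min_{i\in I_{k\pm j}}\epsilon_i>z_j,\qquad2\le j\le K.$$

If $\Omega_2$ holds too, the event $\mathcal B=\Omega_1\cap\{\min_jz_j<w\}$ occurs. This event depends only on $Z$. On $\mathcal B$, let $\nu\ge3$ be the first index with $z_\nu<w$, and put $x_j=z_j\wedge2\Delta$ for $2\le j<\nu$. Conditioning on $Z$ and applying Lemma 3 gives

$$\mathbb P(\mathcal A\cap\Omega_1\cap\Omega_2)\le\mathbb E\Big[\mathbf 1_{\mathcal B}\exp\Big(-\lambda\ell\sum_{j=2}^{\nu-1}g(x_j)\Big)\Big]+\Delta^2L^5\,\mathbb P(\mathcal B).\tag{14}$$

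On $\mathcal B$ the process $Z$ moves by more than $\Delta$ within time $K\ell/n$. Hence $\mathbb P(\mathcal B)\lesssim e^{-cL^{3/4}}$.

*Step 3: the exact exponent.* Put $U_j=(z_j-z_{j+1})/(\bar\sigma\sqrt{\ell/n})$ and $\tilde V(x)=V(x_+\wedge2\Delta)$. Since $V'$ is increasing, for $2\le j<\nu$,

$$\tilde V(z_j)-\tilde V(z_{j+1})\le V'(x_j)\,|z_j-z_{j+1}|=\sqrt{2\ell g(x_j)}\,|U_j|\le\ell g(x_j)+U_j^2/2.$$

Sum over $j$. As $V$ is convex with $V(0)=0$ and $V(\Delta)=L$, we obtain on $\mathcal B$

$$\ell\sum_{j=2}^{\nu-1}g(x_j)+\frac12\sum_{j=2}^{K-1}U_j^2\ge V(\Delta+5w)-V(w)\ge V(\Delta+4w)\ge(1+4\rho)L.$$

Taken in chronological order, each $U_j$ satisfies $\mathbb E[e^{tU_j}\mid\text{past}]\le e^{t^2/2}$. Integrating $t$ against the $N(0,\lambda)$ law gives $\mathbb E[e^{\lambda U_j^2/2}\mid\text{past}]\le(1-\lambda)^{-1/2}$. The first term in (14) is thus at most $e^{-\lambda(1+4\rho)L}(1-\lambda)^{-K/2}$.

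Choose $\lambda<1$ with $\lambda(1+4\rho)>1$, and recall that $K=o(L)$. The sum of (14) over the at most $2e^LL^{3/2}$ choices of $k$ and sign tends to zero. ∎

**Proof of the upper bound in Theorem 2.** Put $N_n=n^{1/(1+a)}=n(\Delta_n^\circ)^2$. By monotonicity we may assume $\delta_n=\omega\Delta_n^\circ$, with $\omega\to\infty$ and $\omega\le\log n$. Choose

$$u=\delta_n/2,\qquad\ell=\lceil\sqrt n\log^2n\rceil,\qquad K=\lceil\omega N_n/\ell\rceil.$$

Since $a<1$, the ratio $N_n/\ell$ grows polynomially. Since $(\Delta_n^\circ)^{1+1/a}=n^{-1/2}$, (11) gives $G(N,u/2)\lesssim N^{-a}$ for $\ell\le N\le n$. In (13), the noise minimum is therefore at most $\delta_n/4$ with probability tending to one. The oscillation is $O_{\mathbb P}(\sqrt\omega\,\Delta_n^\circ)=o_{\mathbb P}(\delta_n)$. So the power tends to one.

Let $J=0$, and call a block *empty* if all its noise values exceed $u/2$. The probability that some $K-1$ consecutive blocks are empty is $\lesssim n(K\ell)^{-1-a}\le\omega^{-1-a}$.

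Outside this event, suppose a term in (3) exceeds $u$. Let $d\le K-2$ be the number of consecutive empty blocks $k\pm2,k\pm3,\dots$. Then $C$ oscillates by more than $u/2$ over the $d+3$ blocks from $k$ to $k\pm(d+2)$. By (6), the case $d=0$ has total probability $\lesssim ne^{-cnu^2/\ell}\to0$.

If $d\ge1$, choose $j\ge0$ with $2^{j+1}\le d+1<2^{j+2}$. The empty run contains a dyadic group of blocks $v2^j+1,\dots,(v+1)2^j$, and all $d+3$ blocks lie within $2^{j+3}$ blocks of it. Put $s_j=2^j\ell$. Price and noise are independent, so this has probability $\lesssim s_j^{-a}e^{-cnu^2/s_j}$ for a given group. Summing over groups and over $j$ gives

$$\sum_j n\,s_j^{-1-a}e^{-cnu^2/s_j}\lesssim n(nu^2)^{-1-a}\lesssim\omega^{-2-2a}\to0.\qquad∎$$

### 4.3. Least favourable noise

Given $N=o(n)$, choose $M\asymp n/N$ disjoint windows $\mathcal W_l=\{i_l,\dots,i_l+N-1\}$ in $[n/4,3n/4]$. Given a non-increasing $f:[0,N/n]\to[0,\delta]$ with $f(0)=\delta$, put $f_i=f((i-i_l)/n)$ for $i\in\mathcal W_l$.

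We bound mixing coefficients as follows. Suppose $A,A'$ are conditionally independent given a random element $\Xi$, which takes one particular value with probability at least $1-p$. Then

$$|\mathbb P(A\cap A')-\mathbb P(A)\mathbb P(A')|\le p.\tag{15}$$

Indeed, the difference is the covariance of $\mathbb P(A\mid\Xi)$ and $\mathbb P(A'\mid\Xi)$, and both have variance at most $p$.

**Lemma 4.** *Let $F$ be exponential. On a window one can construct noise and an event $A$ such that, given $A$, the variables $\epsilon_i-f_i$ are i.i.d. with law $F$. The probability $\pi=\mathbb P(A)$ can be made to satisfy either of*

$$\text{(a)}\quad\pi\ge\exp\Big(-\eta\delta-\sum_ig(f_i)\Big),\qquad\qquad\text{(b)}\quad\pi=b(N)\wedge\tfrac12e^{-\eta\delta},\ \text{ if }b(N)>0.$$

*Independent copies on any set of windows, with i.i.d. noise elsewhere, satisfy Assumption 2.*

*Proof.* (a) Take a Poisson process on $\mathbb Z\times(0,\infty)$ whose intensity is counting measure times $dv/\kappa(v)$. Say that a point $(j,v)$ *covers* the indices $j,\dots,j+\kappa(v)-1$. The levels $v$ of the points covering $i$ form a Poisson process of rate one. Let $\eta\xi_i$ be the smallest of them, so that $\xi_i$ has law $F$. With independent $E_i$ of law $F$, set

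$$\epsilon_i=\begin{cases}\xi_i,&\xi_i\le f_i,\\ f_i+E_i,&\xi_i>f_i,\end{cases}\qquad A=\{\xi_i>f_i\text{ for all }i\text{ in the window}\}.$$

By lack of memory, $\epsilon_i$ has law $F$. The noise up to $i$ and the noise from $i+h$ on are conditionally independent given the points that cover both $i$ and $i+h$. The expected number of these points is $\int(1-h/\kappa(v))_+dv$. Thus (7) and (15) give $\alpha(h)\le b(h)$.

For $v\le\eta\delta$, the indices with $\eta f_i\ge v$ form an interval of some length $N(v)$. Therefore

$$-\log\pi=\int_0^{\eta\delta}\frac{N(v)+\kappa(v)-1}{\kappa(v)}\,dv\le\sum_ir(\eta f_i)+\eta\delta.$$

(b) Let $\phi$ be the density of $F$, and let $A$ have the stated probability. Given $A$, draw the $\epsilon_i$ independently from $\phi(\cdot-f_i)$. Given $A^c$, draw them independently from $(\phi-\pi\phi(\cdot-f_i))/(1-\pi)$. This is a density because $\phi(\cdot-f_i)\le e^{\eta\delta}\phi$. The marginals are $F$, and (15) with $\Xi=\mathbf 1_A$ gives $\alpha(h)\le\pi\le b(h)$ for all lags $h<N$.

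For the last claim, at most one window has indices both up to $i$ and from $i+h$ on. The same conditioning therefore applies to the whole sequence. ∎

### 4.4. Lower bounds for the global test

Let $Q_1,\dots,Q_M$ be probability measures whose densities $\mathcal L_l$ with respect to $P$ are independent under $P$. For any test $\psi$ and $t>1$,

$$\frac1M\sum_l\mathbb E_{Q_l}[\psi]-\mathbb E_P[\psi]\le\sqrt{t/M}+\frac1M\sum_lQ_l(\mathcal L_l>t).\tag{16}$$

This holds because $M^{-1}\sum_l\mathcal L_l\mathbf 1\{\mathcal L_l\le t\}$ has mean at most $1$ and variance at most $t/M$ under $P$.

**Lemma 5.** *In the setting of Lemma 4, let $f$ be Lipschitz with $f(N/n)=0$, and put $\mathcal E=\int f'^2/(2\bar\sigma^2)$. With $\mathcal N$ standard normal and $t>1$,*

$$1-R_n(\delta)\le\sqrt{t/M}+\mathbb P\big(\log(1/\pi)+\mathcal E+\sqrt{2\mathcal E}\,\mathcal N>\log t\big).$$

*Proof.* Let $P$ be the joint law of $W$ and of all variables used to construct the noise, with Lemma 4 applied on every window. Set $Y_i=\bar\sigma W_{i/n}+\epsilon_i$. This is a model without a jump.

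Let $h_l(s)$ equal $0$ before $i_l/n$, equal $\delta-f(s-i_l/n)$ until $(i_l+N)/n$, and equal $\delta$ afterwards. Obtain $Q_l$ from $P$ by conditioning on the event $A_l$ of window $l$ and shifting $W$ by $h_l/\bar\sigma$. Under $Q_l$, the process $\tilde W=W-h_l/\bar\sigma$ is a Brownian motion independent of the noise, and

$$Y_i=\bar\sigma\tilde W_{i/n}+\delta\,\mathbf 1\{i\ge i_l\}+\tilde\epsilon_i,\qquad\tilde\epsilon_i=\epsilon_i-f_i\mathbf 1\{i\in\mathcal W_l\}.$$

The noise $\tilde\epsilon$ is i.i.d. on window $l$ and unchanged elsewhere. By Lemma 4, this is an admissible model with jump $\delta$.

The densities $\mathcal L_l$ depend on disjoint windows and so are independent. By the Cameron–Martin formula, $\log\mathcal L_l$ has under $Q_l$ the law of $\log(1/\pi)+\mathcal E+\sqrt{2\mathcal E}\,\mathcal N$. Apply (16). ∎

**Proof of Theorem 1(ii).** Put $\delta=(1-\zeta)\Delta$, $w=\zeta\Delta/2$ and $N=\lceil S\rceil$, so that $M\asymp e^L$. Let $f$ solve

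$$f'=-\bar\sigma\sqrt{2n\,g(f+w)},\qquad f(0)=\delta,$$

until it reaches zero at a time $t_0$, and let it vanish afterwards. By (8), $t_0\lesssim\Delta^2/L=o(N/n)$. A change of variables gives

$$\mathcal E=n\int_0^{t_0}g(f(s)+w)\,ds=\tfrac12\big(V(\delta+w)-V(w)\big)\le\tfrac12(1-\zeta/2)L.$$

Since $f$ is non-increasing, $\sum_ig(f_i)\le g(\delta)+n\int g(f)\le\eta\delta+\mathcal E$. Lemma 4(a) thus yields

$$\log(1/\pi)+\mathcal E\le(1-\zeta/2)L+o(1).$$

As $\sqrt{\mathcal E}=O(\sqrt L)$, Lemma 5 with $t=e^{(1-\zeta/4)L}$ gives $R_n(\delta)\to1$. ∎

**Proof of Theorem 1(iii).** Under $m_n$-dependence, $r(p)=p/(m_n+1)$ for $p\le1$. Then (2) reads $\frac23\sqrt{2\eta n'}\,\Delta^{3/2}=\bar\sigma L$, and $L\sim\frac23\log n'$.

Under geometric mixing, $r(p)\sim\gamma p/\log(1/p)$ as $p\to0$. The same calculation applies with $m_n+1$ replaced by $\log n/(3\gamma)$.

Under $(\mathrm P_a)$, we have $\kappa(p)\sim((a+1)B/p)^{1/a}$, and hence

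$$g(x)\sim c_ax^{1+1/a}\qquad(x\downarrow0).\tag{17}$$

This holds for every $a>0$. Then $V(\Delta)\sim\frac{2a}{3a+1}\bar\sigma^{-1}\sqrt{2c_an}\,\Delta^{(3a+1)/(2a)}$ and $L\sim\frac{2a}{3a+1}\log n$. In each case, solving (2) gives the entry of Table 1. ∎

**Proof of the lower bound in Theorem 2.** We may assume $\delta_n=\Delta_n^\circ/\omega$, with $\omega\to\infty$ and $\omega\le\log n$. Take $N=\lceil n^{1/(1+a)}/\omega\rceil$, a linear $f$, and Lemma 4(b). Then $\mathcal E\lesssim1/\omega$ and $M\pi\asymp\omega^{1+a}$. Apply Lemma 5 with $t=2/\pi$. ∎

**Proof of Corollary 1.** The test of BHR uses blocks of length $h_n\asymp n^{-2/3}\log n$. It rejects if two adjacent block minima differ by more than a threshold equivalent to $\frac43\sigma n^{-1/3}\log n$. With $\bar\sigma=\sigma$, Table 1 gives $\Delta\sim(c\sigma^2/(2\eta))^{1/3}n^{-1/3}\log n$. By the condition on $c$, we can fix $\zeta$ so that $\delta=(1-\zeta)\Delta$ exceeds the threshold by a constant factor.

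In the proof of Theorem 1(ii), let every window start at the middle of a block. This is possible because $nh_n=o(N)$. The half block before a window contains order $n^{1/3}$ independent noise values, whose minimum is $O_{\mathbb P}(n^{-1/3})$. Under $Q_l$, two adjacent minima therefore differ by at least $\delta-O_{\mathbb P}(\sqrt{h_n})$, uniformly in $l$. So the test rejects with probability tending to one under every $Q_l$. By (16) it does so under $P$ too. ∎

**Proof of Remark 1.** Use the construction of Lemma 5 with a single window starting at $i_\theta$, with $N=\lceil n^{(a+1)/(3a+1)}\rceil$, a linear $f$ and Lemma 4(a). Then $\mathcal E\to0$, and $\pi\to1$ by (17). Hence the total variation distance between $P$ and $Q_1$ tends to zero. Under $Q_1$, the noise $\tilde\epsilon$ is i.i.d. ∎

### 4.5. Proof of the lower bound for stationary noise

*Step 1: the process.* Put $B_1=1\wedge B$. Take mutually independent variables $\Lambda_j,\Gamma_j,\Gamma'_j$, $j\in\mathbb Z$. The $\Lambda_j$ are positive integers with $\mathbb P(\Lambda_j\ge k)=B_1k^{-1-a}$ for $k\ge2$. The $\Gamma_j$ and $\Gamma_j'$ have the Gamma density $x^2e^{-x}/2$.

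Say that $j$ covers $j,\dots,j+\Lambda_j-1$. Almost surely, each $i$ is covered by finitely many indices, including $i$ itself. Let $j(i)$ be the one with the largest $\Lambda_j$, taking the latest in case of ties. Define the stationary process

$$\epsilon_i=c_0\,\big(\Gamma_{j(i)}+\Gamma_i'\big)\,\Lambda_{j(i)}^{-a},\qquad c_0=\frac{B_1(1+1/a)}{5\eta}.$$

Let $\Xi$ list the triples $(j,\Lambda_j,\Gamma_j)$ for which $j\le0$ covers $h$. Given $\Xi$, the noise up to $0$ and the noise from $h$ on are independent. The list is non-empty with probability at most $\sum_{k>h}B_1k^{-1-a}\le b(h)$. Hence (15) gives $\alpha(h)\le b(h)$.

The number of $j$ that cover $0$ and have $\Lambda_j\ge k$ is a sum of independent indicators. Its mean is $\sum_{v\ge1}\mathbb P(\Lambda_0\ge k\vee v)\sim B_1(1+1/a)k^{-a}$. So $y\,\mathbb P(\Lambda_{j(0)}^a\ge y)$ is bounded and tends to $B_1(1+1/a)$. Since $\mathbb E[(\Gamma_0+\Gamma_0')^{-1}]=1/5$, dominated convergence gives $F(x)/x\to\eta$. Assumption 2 holds.

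*Step 2: imitating a jump.* Let $\delta=\delta_n$, which is $o(\Delta)$ by Theorem 1(iii). Take $N=\lceil S/L\rceil\asymp L\Delta^{-1-1/a}$, so that $\log M\sim L$. Fix a window $l$. Put $f_i=\delta(1-(i-i_l)/N)$ on $\mathcal W_l$ and $f_i=0$ elsewhere.

Condition on all $\Lambda_j$. Set $v_j=f_{j+\Lambda_j-1}$ for $j\in\mathcal W_l$ and $v_j=0$ otherwise. Then $0\le v_{j(i)}\le f_i$ for every $i$. Define $Q_l$ by shifting

- $W$ by $h_l/\bar\sigma$, as in Lemma 5;
- $\Gamma_j$ upwards by $v_j\Lambda_j^a/c_0$;
- $\Gamma_i'$ upwards by $(f_i-v_{j(i)})\Lambda_{j(i)}^a/c_0$.

This raises each $\epsilon_i$ by exactly $f_i$. After averaging over the $\Lambda_j$, the data under $Q_l$ follow the model with a jump $\delta$ at $i_l/n$ and the same stationary noise. Only Gamma variables and Brownian increments belonging to window $l$ are shifted. Hence the densities $\mathcal L_l$ are conditionally independent.

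*Step 3: the cost of the shifts.* An upward shift of $\Gamma_0$ by $x$ has Kullback–Leibler divergence

$$x-2\,\mathbb E\log(1+x/\Gamma_0)\le x\wedge x^2$$

from the unshifted law. Here we used $\log(1+y)\ge y-y^2/2$ and $\mathbb E[\Gamma_0^{-1}]=\mathbb E[\Gamma_0^{-2}]=1/2$. The conditional divergence $\mathcal K_l$ of $Q_l$ has four contributions.

1. The Brownian shift contributes $n\delta^2/(2\bar\sigma^2N)=o(L)$.

2. The $\Gamma_j$ contribute in expectation $\lesssim N\,\mathbb E[(\delta\Lambda_0^a)\wedge(\delta\Lambda_0^a)^2]$. We have $\mathbb P(\delta\Lambda_0^a>y)\le(\delta/y)^{1+1/a}$ with $1<1+1/a<2$. So this is $\lesssim N\delta^{1+1/a}=o(L)$.

3. If $j(i)=j\in\mathcal W_l$, then $f_i-v_j\le\delta\Lambda_j/N$, and there are at most $\Lambda_j$ such $i$. These $\Gamma'_i$ contribute $\lesssim\delta^2N^{-2}\sum_{j\in\mathcal W_l}\Lambda_j^{2a+3}$. Truncation at a large multiple of $N^{1/(1+a)}$ shows that the sum is $O_{\mathbb P}(N^{2+1/(1+a)})$. The contribution is $O_{\mathbb P}(L\Delta^{2-1/a})=o_{\mathbb P}(1)$.

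4. The $\Gamma_i'$ with $j(i)<i_l$ contribute $\lesssim\delta^2\sum\Lambda_j^{2a+1}$, summed over the $j<i_l$ that cover $i_l$. This sum is almost surely finite, with a law that does not depend on $n$. The contribution is $o_{\mathbb P}(1)$.

Thus $\mathcal K_l=o_{\mathbb P}(L)$, and its law does not depend on $l$. Since $\mathbb E_{Q_l}[(\log\mathcal L_l)_+]\le\mathcal K_l+1$, conditionally on the $\Lambda_j$ we have

$$Q_l\big(\mathcal L_l>\sqrt M\big)\le1\wedge\frac{2(\mathcal K_l+1)}{\log M}.$$

Apply (16) conditionally with $t=\sqrt M$ and take expectations. The right side tends to zero, which proves Theorem 3. ∎

### 4.6. Proofs for online detection

We write $\delta=\delta_n$ and $D=D_n$.

**Proof of Theorem 4(i).** Choose $N$ with $N/D_n^+\to\infty$ and $N\le D_n^+\log n$. The ratio may diverge slowly enough that $N$ is at most the delay allowed for a positive jump. By the condition on $\beta$, $n\delta^2/N$ grows polynomially.

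Consider the event that any $N$ consecutive indices contain one with $\epsilon_i\le\delta/8$, and that $C$ oscillates by at most $\delta/8$ over any $2N$ consecutive indices. By (11) and (6), its complement has probability

$$\lesssim ne^{-cN\delta^{1+1/a}}+nN^{-1-a}+ne^{-cn\delta^2/N}\to0.$$

We argue on this event. Before the jump, or if $J=0$, we have $\underline Y_{i-N}\le Y_i+\delta/4$ and $\underline Y_i\le\underline Y_{i-N}+\delta/4$. So there is no alarm.

If $J=\delta$, then $\underline Y_i-\underline Y_{i-N}\ge3\delta/4$ at $i=i_\theta+N-1$. The alarm comes within $N$ quotes.

If $J=-\delta$, let $i\ge i_\theta$ be the first index with $\epsilon_i\le\delta/8$. Then $i-N<i_\theta$, so $Y_i\le\underline Y_{i-N}-3\delta/4$ and $\hat\tau\le i$. Finally, $\mathbb P(i\ge i_\theta+D)\le G(D,\delta/8)$. By (11) this tends to zero if $D/D_n^-\to\infty$. ∎

**Proof of Theorem 4(ii).** Use windows of length $N=D$ and $f\equiv\delta$. For any stopping time $\tau$, the events $\mathcal B_l=\{\tau\in\mathcal W_l\}$ are disjoint, and $\mathcal B_l$ depends only on the quotes up to the end of window $l$.

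*Positive jumps.* Let $P$ be the model with $X=\bar\sigma W$ and the noise of Lemma 4 on every window. Given $A_l$, the quotes up to the end of window $l$ follow an admissible model with jump $\delta$ at $i_l/n$. Hence

$$\Pi_n(\delta,D)\le\sup_\tau\frac1M\sum_lP(\mathcal B_l\mid A_l)\le\frac1{M\pi}.\tag{18}$$

If $\beta(1+1/a)\ge1/(1+a)$, then $Dg(\delta)=o(\log n)$ by (17). Lemma 4(a) gives $\pi=n^{-o(1)}$, while $M$ grows polynomially. Otherwise $D=o(n^{1/(1+a)})$, and Lemma 4(b) gives $M\pi\asymp nD^{-1-a}\to\infty$.

*Negative jumps.* Here $\beta>0$, because $D\ge1$. Let $P_0$ be the model with $X=\bar\sigma W$ and i.i.d. noise. Let $P_l$ have an added jump $-\delta$ at $i_l/n$, and the noise of Lemma 4(a) on window $l$ only. Given $A_l$, the quotes up to the end of window $l$ have the same law as under $P_0$. Therefore

$$\frac1M\sum_lP_l(\mathcal B_l)\le\frac1M\sum_lP_0(\mathcal B_l)+1-\pi\le\frac1M+\eta\delta+Dg(\delta)\to0.\qquad∎$$

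**Proof of Theorem 4(iii).** Since $\Pi_n$ is non-decreasing in $D$, we may assume $D\ge n^{1/(2+2a)}$. Then $\pi=b(D)$ is polynomially small. Let $\phi$ be the normal density of the noise. For $J=\pm\delta$, let $\phi_J$ be the density $\phi(\cdot-J)$ conditioned on $|x-J|\le(\log n)^{3/4}$. We have $\phi_J/\phi\le\exp(O((\log n)^{3/4}))$, so $\pi\phi_J\le\phi$ for large $n$.

The construction of Lemma 4(b) therefore works with $\phi_J$ in place of $\phi(\cdot-f_i)$. The conditioning changes the law on a window by at most $2n\exp(-c(\log n)^{3/2})$ in total variation. As in (18), $\Pi_n(J,D)\le1/(M\pi)+o(1)$, and $M\pi\asymp nD^{-1-a}\to\infty$. ∎
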